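\documentclass{article}
\usepackage[margin=1.02in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fh}{\widehat F}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}

\title{A Short Proof of Train and Test Guarantees\\ for Deep Network Classifiers via Secant Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taheri, Thrampoulidis and Mazumdar proved that gradient descent on a smooth deep network has training loss $O(1/T)$, and a generalization gap controlled by the cumulative training loss divided by $n$, whenever weights near initialization fit the data. We give a short, self-contained proof of this theorem with the same constants in its conclusions. Given two weight vectors, we replace the network by an affine model that agrees with it at both. The loss of this secant model is convex, and at each of the two points its gradient differs from the true one by a small multiple of the loss at that point. Convergence, monotonicity and stability then follow from three textbook facts about convex functions. The Hessian of the loss, local quasi-convexity and the non-convex expansiveness lemma are no longer needed. We also prove the required curvature bound for the network, uniformly over inputs.
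\end{abstract}

\section{Introduction}
\subsection{Overview}
For a convex smooth loss, gradient descent (GD) is easy to analyze. The gradient inequality gives convergence, smoothness gives monotonicity, and non-expansiveness of the gradient step gives generalization. The main result of \cite[Thm.~2.1]{ttm} obtains guarantees of the same form for deep networks with smooth activation. Suppose that weights at distance $\rho^\star$ from initialization have small loss and that the width is polynomial in $\rho^\star$. Then $T$ steps of size $\eta$ reach training loss $4{\rho^\star}^2/(\eta T)$, and the expected generalization gap is of order $\frac{\eta}{n}\E\sum_{t<T}\Fh(w_t)$. For data separable by the neural tangent kernel (NTK), this gives test loss $\widetilde O(1/n)$ at poly-logarithmic width.

The original proof starts from a lower bound on the Hessian of the training loss, $\nabla^2\Fh(w)\succeq-H\Fh(w)I$. To compare two points, it applies this bound along the segment between them. That brings in the loss at interior points, which GD never visits, and a separate quasi-convexity result is needed to control those values.

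We avoid the interior losses by averaging the gradient of the \emph{network} along the segment, leaving the loss function untouched. The resulting convex objective matches $\Fh$ at both endpoints, and its gradient error involves only the endpoint losses. Table~\ref{tab:lit} shows what this replaces.

\begin{table}[t]
\centering
\begin{tabular}{p{2.7cm}p{6.7cm}p{5.3cm}}
\toprule
{\bf Step}&{\bf Proof in \cite{ttm}}&{\bf This paper}\\
\midrule
Non-convexity&Eigenvalue bounds for $\nabla^2\Fh$ and local quasi-convexity \cite[Prop.~8]{tt}&Lemma~\ref{lem:sec}\\[3pt]
Training loss&Descent lemma, a regret bound assuming localization, then an induction for localization&One induction, using Lemma~\ref{lem:sec} at $(w_t,w^\star)$; then Lemma~\ref{lem:sec} at $(w_t,w_{t+1})$\\[3pt]
Stability&Expansiveness lemma \cite[Lem.~9]{tt}, quasi-convexity again, exponential unrolling&Lemma~\ref{lem:sec} at $(w_t,w_t')$, then one sum\\[3pt]
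Network curvature&Quoted from \cite{lzb}&Proved in Lemma~\ref{lem:hess}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Here $w_t$ and $w_t'$ are GD iterates on neighboring samples and $w^\star$ is the target.}
\label{tab:lit}
\end{table}

The paper contains the following.
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:gen} gives the train and test bounds for any model with a Lipschitz gradient near initialization. Its proof consists of three applications of one elementary lemma.
\item Theorem~\ref{thm:main} recovers the theorem of \cite{ttm}, with the constants $4$ and $2.2$ and an explicit failure probability. It covers both the network as displayed there and the standard NTK scaling.
\item As a by-product, the exponent of $\rho^\star$ in the width condition need not grow with the depth (Remark~\ref{rem:width}).
\end{itemize}

\subsection{Prior works}
\paragraph{Stability of gradient descent.}
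We use the replace-one argument of \cite{be}, the non-expansiveness argument of \cite{hrs}, and the idea from \cite{ly,sk} of bounding average stability by the training loss. For shallow networks with square loss, \cite{rk} replace non-expansiveness by approximate co-coercivity. The closest precursor of \cite{ttm} is \cite{tt}, which introduced self-bounded weak convexity and local quasi-convexity for two-layer classifiers. The insight that non-convexity should be charged to the value of the loss is taken from that work. Recent papers prove related bounds for two-layer Kolmogorov--Arnold networks: \cite{kan1} treats GD through Hessian eigenvalue bounds and a double induction, and \cite{kan2} treats mini-batch SGD. Fast rates for deep ReLU classifiers are obtained in \cite{llgy}. These works concern other models, and we know of no second proof of the theorem of \cite{ttm}.

\paragraph{Linearization.}
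The induction in Appendix~\ref{sec:train} is essentially that of \cite{jt} and \cite[Sec.~5.1]{cczg}, where a constant linearization error is absorbed into the training loss. We do not claim it as new. The gradient averaged along a segment is the ``average Jacobian'' used by \cite{os} to study convergence for nonlinear least squares. What we add is the convex objective built from this average, together with its endpoint error bound. A tangent model is exact at one point, whereas the secant model is exact at both points that a stability argument compares. This makes the generalization half of the theorem as short as the training half.

\paragraph{Curvature of wide networks.}
That the Hessian of a wide network is governed by the $\ell_\infty$ norms of its back-propagated vectors is due to \cite{lzb}. Comparing two forward and backward passes layer by layer is also standard; see, e.g., \cite{lee}. A bound uniform over inputs, for bounded activations and a frozen output layer, appears in \cite{zhou}. Lemma~\ref{lem:hess} is a compact version of these ideas, included so that no estimate on networks has to be quoted.

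\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_2$ for the spectral norm and $\odot$ for the entrywise product. Gradients are taken in the weights. The closed ball of radius $R$ about the initialization $w_0$ is $\B(R)$. A function is $\lambda$-smooth if its gradient is $\lambda$-Lipschitz.

\section{Main results}
Let $\Sc=((x_i,y_i))_{i\le n}$ be an i.i.d.\ sample, with labels in $\{\pm1\}$ and inputs in a fixed subset $\X$ of the unit ball of $\R^d$. For a model $\Phi$ with weights $w\in\R^p$, put
\[
\Fh_i(w):=f(y_i\Phi(w,x_i)),\qquad \Fh:=\frac1n\sum_{i=1}^n\Fh_i,\qquad F(w):=\E_{x,y}\,f(y\Phi(w,x)).
\]
The GD iterates are $w_{t+1}=w_t-\eta\nabla\Fh(w_t)$, with $\eta>0$ and horizon $T\ge1$. The loss $f:\R\to[0,\infty)$ is convex and $1$-smooth, and satisfies $|f'|\le\min\{1,f\}$. The logistic loss has these properties, and the proof in \cite{ttm} uses each of them.

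\subsection{Train and test loss bounds in deep nets}
Let $\sigma$ be $1$-Lipschitz and $1$-smooth with $\sigma(0)=0$. The weights are $w=(W_1,\dots,W_{L+1})$, where $L\ge1$, $W_1\in\R^{d\times m}$, $W_2,\dots,W_L\in\R^{m\times m}$ and $W_{L+1}\in\R^{m\times1}$. Define
\[
h_0=x,\qquad z_\ell=W_\ell^\top h_{\ell-1},\qquad h_\ell=\frac{\sigma(z_\ell)}{\sqrt m}\quad(1\le\ell\le L),\qquad \Psi(w,x)=W_{L+1}^\top h_L .
\]
The network displayed in \cite[Thm.~2.1]{ttm} is $\Phi=\Psi/\sqrt m$. The curvature estimate quoted in its proof was derived for the NTK scaling $\Phi=\Psi$. We treat both. Let $N$ be the least number of balls of radius $m^{-1/2}$, centered in the unit ball, that cover $\X$. By the usual volume bound, $N\le\min\{|\X|,(3\sqrt m)^d\}$.

\begin{theorem}[Train and test loss of deep nets; {\cite[Thm.~2.1]{ttm}}]\label{thm:main}
There is a constant $\beta_L=e^{O(L)}$ with the following property. Let $m\ge d$, let $w_0$ have i.i.d.\ standard Gaussian entries, and let $G_0\ge\sup_{x\in\X}\|\nabla\Phi(w_0,x)\|$. Call $w^\star$ a \emph{target} for $\Sc$ if $\rho^\star:=\|w^\star-w_0\|\ge1$ satisfies $\eta T\Fh(w^\star)\le{\rho^\star}^2$ and
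\begin{equation}\label{eq:cond}
m\ge4\beta_L^2(6\rho^\star)^{6L+4},\qquad
\eta\le\frac1{(G_0+3\rho^\star\widetilde C)^2+\widetilde C},\quad\text{where }\ \widetilde C:=\frac{\beta_L(3\rho^\star)^{3L}}{\sqrt m}.
\end{equation}
Then the following hold with high probability over $w_0$.
\begin{enumerate}[label=(\roman*)]
\item If $\Sc$ has a target, then $\|w_t-w_0\|\le3\rho^\star$ for all $t\le T$, and $\displaystyle\Fh(w_T)\le\frac{4{\rho^\star}^2}{\eta T}$.
\item If almost every $\Sc$ has a target, which may depend on $\Sc$, then
\[
\E_\Sc\big[F(w_T)-\Fh(w_T)\big]\le2.2\,\frac{\eta(G_0+1/4)^2}{n}\,\E_\Sc\Big[\sum_{t=0}^{T-1}\Fh(w_t)\Big].
\]
\end{enumerate}
The failure probability is at most $2(L+1)e^{-m/2}$ for $\Phi=\Psi/\sqrt m$, and at most $2(L+1)e^{-m/2}+2LmNe^{-m^{2/5}/2}$ for $\Phi=\Psi$.
\end{theorem}

The conditions in Eq.~\ref{eq:cond} are the width and step-size conditions of \cite{ttm}. Their further hypothesis $\eta\Fh(w_0)\le{\rho^\star}^2$ is not needed. Both failure probabilities tend to zero as $m\to\infty$ with $d$ and $L$ fixed. For part (i) one may take $\X$ to be the set of training inputs, so that $N\le n$.

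We have written two conventions of the original proof into the statement. That proof bounds the spectral norms at initialization by a constant times $\sqrt m$ \cite[App.~A.2]{ttm}, which for the first layer means $d=O(m)$. We take $d\le m$; another fixed ratio changes only $\beta_L$. It also assumes $\rho^\star\ge1$ \cite[App.~B.2]{ttm}. Remark~\ref{rem:small} discusses smaller radii.

\subsection{Train and test loss bounds for smooth models}
The architecture enters the proof only through two numbers, $G$ and $H$. Theorem~\ref{thm:main} follows from the next statement, in which $w_0$ is arbitrary.

\begin{theorem}[Train and test loss of smooth models]\label{thm:gen}
Let $\rho>0$. Suppose that for every $x\in\X$ the model $\Phi(\cdot,x)$ is $H$-smooth on $\B(3\rho)$ and has gradient norm at most $G$ there, where
\[
\eta G^2\le\tfrac65,\qquad H\rho^2\le\tfrac1{60}.
\]
Call $\Sc$ \emph{realizable} if $\eta T\Fh(w^\star)\le\rho^2$ for some $w^\star\in\B(\rho)$. If $\Sc$ is realizable, then $w_0,\dots,w_T\in\B(3\rho)$ and
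\begin{equation}\label{eq:train}
\eta T\Fh(w_T)\le\eta\sum_{t<T}\Fh(w_t)\le4\rho^2.
\end{equation}
If almost every $\Sc$ is realizable, then
\begin{equation}\label{eq:test}
\E_\Sc\big[F(w_T)-\Fh(w_T)\big]\le\frac{15}{7}\,\frac{\eta G^2}{n}\,\E_\Sc\Big[\sum_{t<T}\Fh(w_t)\Big].
\end{equation}
\end{theorem}

The mechanism is as follows. When we compare $w_t$ with another point at distance $\delta$, the GD step is a step on a convex function plus an error of size at most $\frac12\eta H\Fh(w_t)\,\delta$. By Eq.~\ref{eq:train}, the coefficients $\frac12\eta H\Fh(w_t)$ sum to at most $2H\rho^2\le\frac1{30}$, however large $T$ is. Non-convexity therefore costs only a constant factor close to one.

\begin{remark}[Other architectures]
The analysis in \cite{ttm} rests on its Assumption~2, which says that the model's Hessian has norm at most $\widetilde C$ on $\B(3\rho^\star)$. Whenever that assumption holds, for any architecture, scaling or input dimension, Theorem~\ref{thm:gen} gives conclusions (i) and (ii) directly. Take $H=\widetilde C$ and $G=G_0+3\rho^\star H$. Then Eq.~\ref{eq:cond} gives $\eta G^2\le1$ and $H{\rho^\star}^2\le1/(72\cdot8^L)$, and so $G\le G_0+1/4$. A radius that depends on $\Sc$ is handled as in Appendix~\ref{sec:main}.
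\end{remark}

\begin{remark}[Width]\label{rem:width}
The proof of Theorem~\ref{thm:main} uses the width condition only through its consequence $m\ge\beta_L^2{\rho^\star}^{10}$. Thus the exponent $6L+4$ can be replaced by $10$ at every depth.
\end{remark}

\section{Conclusions and Future Directions}
Each comparison in the analysis of GD involves two points, and through any two points there is an affine model that agrees with the network. This reduces the main theorem of \cite{ttm} to the convex analysis with a summable error. Their separate results on noisy data and on the XOR distribution are outside the scope of this paper. Two questions seem natural.
\begin{itemize}
\item In the NTK scaling, the covering number $N$ appears because we bound the curvature at all inputs. Would a bound on average over inputs suffice for part (ii)?
\item Secant models also exist for ReLU networks, but the gradient error is no longer proportional to the distance between the two points. Is there a substitute that still gives stability?
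\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem{cczg} Z.~Chen, Y.~Cao, D.~Zou and Q.~Gu. How much over-parameterization is sufficient to learn deep ReLU networks? \emph{ICLR}, 2021.
\bibitem{hrs} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016. arXiv:1509.01240.
\bibitem{jt} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem{lee} J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.
\bibitem{ly} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. \emph{ICML}, 2020.
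\bibitem{llgy} Y.~Li, Y.~Lei, Z.-C.~Guo and Y.~Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. arXiv:2510.02779, 2025.
\bibitem{lzb} C.~Liu, L.~Zhu and M.~Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. \emph{NeurIPS}, 2020.
\bibitem{nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{os} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? \emph{ICML}, 2019.
\bibitem{rk} D.~Richards and I.~Kuzborskij. Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel. \emph{NeurIPS}, 2021.
\bibitem{sk} M.~Schliserman and T.~Koren. Stability vs implicit bias of gradient methods on separable data and beyond. \emph{COLT}, 2022.
\bibitem{tt} H.~Taheri and C.~Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. \emph{JMLR}, 25(156):1--41, 2024.
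\bibitem{ttm} H.~Taheri, C.~Thrampoulidis and A.~Mazumdar. Sharper guarantees for learning neural network classifiers with gradient methods. \emph{ICLR}, 2025. Numbering follows arXiv:2410.10024.
\bibitem{ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\bibitem{kan1} P.~Wang, J.~Zhou, P.~Liznerski and M.~Kloft. Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov--Arnold networks. \emph{ICML}, 2026. arXiv:2601.22409.
\bibitem{kan2} P.~Wang, J.~Zhou, P.~Liznerski, Y.~Lei and M.~Kloft. Learning theory of mini-batch SGD for two-layer Kolmogorov--Arnold networks. arXiv:2612.39443, 2026.
\bibitem{zhou} J.~Zhou, P.~Wang, D.~Wagner, Y.~Lei, M.~Kloft and Y.~Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.
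\end{thebibliography}

\appendix
\section*{Appendix}
\section{Preliminaries: secant models and network curvature}
We use the following standard facts. If $Q:\R^p\to\R$ is convex and $\lambda$-smooth, then
\begin{equation}\label{eq:cvx}
0\le Q(v)-Q(u)-\langle\nabla Q(u),v-u\rangle\le\tfrac\lambda2\|v-u\|^2,
\end{equation}
and the map $w\mapsto w-\eta\nabla Q(w)$ is $1$-Lipschitz when $\eta\lambda\le2$; see \cite[Thm.~2.1.5]{nes} and \cite[Lem.~3.7]{hrs}. An $a\times b$ standard Gaussian matrix has spectral norm at most $\sqrt a+\sqrt b+s$ with probability at least $1-2e^{-s^2/2}$ \cite[Cor.~5.35]{ver}.

\subsection{The objective along a secant}
\begin{lemma}[Secant model]\label{lem:sec}
Let $\Phi$ be as in Theorem~\ref{thm:gen}, and let $P=\frac1n\sum_{i\in I}\Fh_i$ with $I\subseteq\{1,\dots,n\}$. For any $u,v\in\B(3\rho)$ there is a convex $G^2$-smooth function $Q:\R^p\to\R$ such that, for both $w=u$ and $w=v$,
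\[
Q(w)=P(w),\qquad\|\nabla Q(w)-\nabla P(w)\|\le\tfrac H2\|u-v\|\,P(w).
\]
\end{lemma}
\begin{proof}
Write $\phi_i=y_i\Phi(\cdot,x_i)$ and set
\[
g_i:=\int_0^1\nabla\phi_i\big(u+s(v-u)\big)\,ds,\qquad Q(w):=\frac1n\sum_{i\in I}f\big(\phi_i(u)+\langle g_i,w-u\rangle\big).
\]
Then $Q$ is convex, and it is $G^2$-smooth because $\|g_i\|\le G$. For $w\in\{u,v\}$ the argument of $f$ equals $\phi_i(w)$. Hence $Q(w)=P(w)$ and
\[
\nabla Q(w)-\nabla P(w)=\frac1n\sum_{i\in I}f'(\phi_i(w))\,\big(g_i-\nabla\phi_i(w)\big).
\]
Now use $|f'|\le f$ and $\|g_i-\nabla\phi_i(w)\|\le H\|u-v\|\int_0^1s\,ds$.
\end{proof}

\subsection{Network curvature}
\begin{lemma}[Smoothness of the network]\label{lem:hess}
Let $m\ge d$, $\tau\ge1$ and $C_L:=12(L+1)4800^L$, and let $w_0$ be standard Gaussian.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-2(L+1)e^{-m/2}$, the function $\Psi(\cdot,x)$ is $C_L$-smooth on $\B(\sqrt m)$ for all $x\in\X$.
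\item With probability at least $1-2(L+1)e^{-m/2}-2LmNe^{-\tau^2/2}$, it is $(C_LR\tau/\sqrt m)$-smooth on $\B(R)$ for all $x\in\X$ and all $1\le R\le\sqrt m$.
\end{enumerate}
\end{lemma}
\begin{proof}
With probability at least $1-2(L+1)e^{-m/2}$, every initial weight matrix has spectral norm at most $3\sqrt m$. We work on this event, so that $\|W_\ell\|_2\le4\sqrt m$ throughout $\B(\sqrt m)$. By the chain rule, $\partial\Psi/\partial W_\ell=h_{\ell-1}b_\ell^\top$ for $1\le\ell\le L+1$, where
\[
b_{L+1}=1,\qquad q_\ell=W_{\ell+1}b_{\ell+1}/\sqrt m,\qquad b_\ell=\sigma'(z_\ell)\odot q_\ell\quad(1\le\ell\le L).
\]
On $\B(\sqrt m)$ we have $\|h_\ell\|\le4^\ell$ and $\|b_\ell\|,\|q_\ell\|\le4^L$. Put $K(w,x):=m^{-1/2}+\max_\ell\|q_\ell\|_\infty$.

Take two pairs $(w,x)$ and $(\bar w,\bar x)$, with weights in $\B(\sqrt m)$ and inputs in the unit ball. Mark the quantities of the second pair by bars, and let $r:=\|w-\bar w\|+\sqrt m\|x-\bar x\|$. In the forward pass, $\|z_\ell-\bar z_\ell\|\le4^{\ell-1}r+4\sqrt m\|h_{\ell-1}-\bar h_{\ell-1}\|$, so by induction
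\[
\sqrt m\|h_\ell-\bar h_\ell\|\le\|z_\ell-\bar z_\ell\|\le5^\ell r.
\]
In the backward pass,
\[
\|q_\ell-\bar q_\ell\|\le4^Lr/\sqrt m+4\|b_{\ell+1}-\bar b_{\ell+1}\|,\qquad
\|b_\ell-\bar b_\ell\|\le\|q_\ell-\bar q_\ell\|+5^Lr\|q_\ell\|_\infty.
\]
Both left sides are thus at most $5^LrK(w,x)+4\|b_{\ell+1}-\bar b_{\ell+1}\|$. Since $b_{L+1}=\bar b_{L+1}$, both are at most $20^LrK(w,x)$. Applying these bounds to the $L+1$ blocks $h_{\ell-1}b_\ell^\top$, and to the definition of $K$, gives
\begin{align}
\|\nabla\Psi(w,x)-\nabla\Psi(\bar w,\bar x)\|&\le2(L+1)80^L\,r\,K(w,x),\label{eq:lip}\\
K(\bar w,\bar x)&\le(1+20^Lr)\,K(w,x).\label{eq:K}
\end{align}
Part (a) is Eq.~\ref{eq:lip} with $\bar x=x$ and the trivial bound $K\le1+4^L$.

For (b), condition on the first $L$ initial matrices, each of norm at most $3\sqrt m$. At initialization $q_\ell=M_\ell W_{L+1}/\sqrt m$, where $M_\ell$ is determined by these matrices and the input, and $\|M_\ell\|_2\le3^L$. So each coordinate of $q_\ell$ is a centered Gaussian with standard deviation at most $3^L/\sqrt m$. By a union bound, outside an event of probability $2LmNe^{-\tau^2/2}$ we have $K(w_0,x)\le2\cdot3^L\tau/\sqrt m$ at all $N$ centers $x$ of the cover of $\X$. Every $(\bar w,\bar x)\in\B(R)\times\X$ has $r\le R+1\le2R$ relative to some such pair $(w_0,x)$. Hence Eq.~\ref{eq:K} gives $K\le6\cdot60^LR\tau/\sqrt m$ on $\B(R)\times\X$, and Eq.~\ref{eq:lip} gives (b).
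\end{proof}

\section{Proof of Theorem \ref{thm:gen}}
On $\B(3\rho)$, the bound $|f'|\le\min\{1,f\}$ gives
\begin{equation}\label{eq:self}
\|\nabla\Fh_i\|\le G\min\{1,\Fh_i\},\qquad\text{and hence}\qquad\|\nabla\Fh\|^2\le G^2\Fh.
\end{equation}

\subsection{Proof for training loss}\label{sec:train}
Let $r_t:=\|w_t-w^\star\|$. We show by induction that, for $0\le t\le T$,
\begin{equation}\label{eq:pot}
r_t^2+\frac34\,\eta\sum_{s<t}\Fh(w_s)\le\rho^2+2\eta t\Fh(w^\star).
\end{equation}
The right side is at most $3\rho^2$. So Eq.~\ref{eq:pot} implies $Hr_t^2\le\frac1{20}$ and $\|w_t-w_0\|\le(\sqrt3+1)\rho\le3\rho$.

The case $t=0$ is clear. Suppose that Eq.~\ref{eq:pot} holds for some $t<T$. Lemma~\ref{lem:sec} for $\Fh$ at $(w_t,w^\star)$ and the lower bound in Eq.~\ref{eq:cvx} give
\[
\langle\nabla\Fh(w_t),w^\star-w_t\rangle\le\Fh(w^\star)-\Fh(w_t)+\tfrac H2r_t^2\,\Fh(w_t).
\]
Expanding the square and using Eq.~\ref{eq:self},
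\[
r_{t+1}^2\le r_t^2+2\eta\Fh(w^\star)-\big(2-Hr_t^2-\eta G^2\big)\,\eta\Fh(w_t).
\]
The bracket is at least $2-\frac1{20}-\frac65=\frac34$, which closes the induction. At $t=T$ we obtain $\eta\sum_{t<T}\Fh(w_t)\le4\rho^2$.

For the last iterate, apply Lemma~\ref{lem:sec} at $(w_t,w_{t+1})$, where $t<T$. The upper bound in Eq.~\ref{eq:cvx} gives
\[
\Fh(w_{t+1})\le\Fh(w_t)-\frac\eta2\big(2-\eta G^2-H\eta\Fh(w_t)\big)\|\nabla\Fh(w_t)\|^2\le\Fh(w_t),
\]
because $H\eta\Fh(w_t)\le4H\rho^2\le\frac1{15}$. This proves Eq.~\ref{eq:train}.

\subsection{Proof for generalization loss}
Fix $i$, and form $\Sc'$ by replacing the $i$th example of $\Sc$ with an independent copy. Primes denote the losses and iterates for $\Sc'$. Almost surely both samples are realizable, so both runs stay in $\B(3\rho)$ and obey Eq.~\ref{eq:train}. Together with Eq.~\ref{eq:self}, this also shows that all random variables below are bounded. Let $\delta_t:=\|w_t-w_t'\|$ and $D:=\max_{t\le T}\delta_t$.

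The two objectives share the part $P=\frac1n\sum_{j\ne i}\Fh_j$, and $P\le\min\{\Fh,\Fh'\}$. For $t<T$, let $Q$ be the function given by Lemma~\ref{lem:sec} for $P$ at $(w_t,w_t')$. By that lemma and Eq.~\ref{eq:self},
\[
\big\|w_{t+1}-\big(w_t-\eta\nabla Q(w_t)\big)\big\|\le\frac{\eta H}2\,\delta_t\,\Fh(w_t)+\frac{\eta G}n\Fh_i(w_t).
\]
The same bound holds for the primed run, with the same $Q$. A gradient step on $Q$ is $1$-Lipschitz, so
\[
\delta_{t+1}\le\delta_t+\frac{\eta H}2\big(\Fh(w_t)+\Fh'(w_t')\big)D+\frac{\eta G}n\big(\Fh_i(w_t)+\Fh_i'(w_t')\big).
\]
Sum from $\delta_0=0$ up to a time at which $D$ is attained. By Eq.~\ref{eq:train}, the middle terms add up to at most $4H\rho^2D\le D/15$. Therefore
\[
D\le\frac{15}{14}\,\frac{\eta G}n\sum_{t<T}\big(\Fh_i(w_t)+\Fh_i'(w_t')\big).
\]
The two terms in each summand have equal expectations, because $\Sc$ and $\Sc'$ have the same law. Also, $w_T'$ has the law of $w_T$ and is independent of $(x_i,y_i)$, so $\E F(w_T)=\E\Fh_i(w_T')$. Since $\Fh_i$ is $G$-Lipschitz on $\B(3\rho)$,
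\[
\E\big[F(w_T)-\Fh_i(w_T)\big]=\E\big[\Fh_i(w_T')-\Fh_i(w_T)\big]\le G\,\E D\le\frac{15}7\,\frac{\eta G^2}n\,\E\sum_{t<T}\Fh_i(w_t).
\]
Averaging over $i$ gives Eq.~\ref{eq:test}.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
Take any $\beta_L\ge(180C_L)^{5/3}$, so that $\varepsilon:=3C_L\beta_L^{-3/5}\le\frac1{60}$. For part (i), let $\rho=\rho^\star$. For part (ii), let $\rho$ be the supremum of the radii $\rho^\star$ of all targets of all samples. This supremum is finite by the width condition, and it satisfies Eq.~\ref{eq:cond} by continuity. In both cases $\rho\ge1$, the samples in question are realizable, and Eq.~\ref{eq:cond} implies
\[
m\ge\beta_L^2\rho^{10},\qquad\eta G_0^2\le1,\qquad\eta\le\frac{\sqrt m}{\beta_L\rho^3}.
\]
In particular $3\rho\le\sqrt m$. Apply Lemma~\ref{lem:hess}(a) if $\Phi=\Psi/\sqrt m$, and Lemma~\ref{lem:hess}(b) with $\tau=m^{1/5}$ if $\Phi=\Psi$. With the stated probability, in either case $\Phi(\cdot,x)$ is $H$-smooth on $\B(3\rho)$ and has gradient norm at most $G$ there, for all $x\in\X$, where
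\[
H:=3C_L\rho\,m^{-3/10},\qquad G:=G_0+3\rho H.
\]
Since $\rho m^{-1/10}\le\beta_L^{-1/5}$,
\[
H\rho^2=3C_L(\rho m^{-1/10})^3\le\varepsilon,\qquad
\eta(\rho H)^2\le\frac{9C_L^2}{\beta_L}\,\rho m^{-1/10}\le\varepsilon^2.
\]
Hence $\eta G^2\le(1+3\varepsilon)^2\le\frac65$ and $G\le G_0+3\varepsilon\le G_0+\frac14$. Theorem~\ref{thm:gen} now gives (i), and it gives (ii) because $\frac{15}7<2.2$.\qed

\begin{remark}[Radii below one]\label{rem:small}
For the logistic loss and the network $\Phi=\Psi/\sqrt m$ displayed in \cite{ttm}, the convention $\rho^\star\ge1$ can be dropped if their hypothesis $\eta\Fh(w_0)\le{\rho^\star}^2$ is kept. Only the case $\rho<1$ is new. On the event used for Lemma~\ref{lem:hess}(a) we have $|\Phi(w_0,x)|\le3^{L+1}$, so $\eta\le1/f(3^{L+1})$. For $m\ge9$ we may take $H=C_L/\sqrt m$. Then $H\rho^2$, $\rho H$ and $\sqrt\eta\,\rho H$ are all at most $\frac1{60}$ once $m$ exceeds a constant depending only on $L$, which is no restriction in a high-probability statement. The proof then ends as above.
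\end{remark}

\end{document}
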